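\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\solve}{solve}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\ur}{\bm u}
\newcommand{\Iin}{\mathcal I_{\mathrm{in}}}
\newcommand{\Iout}{\mathcal I_{\mathrm{out}}}
\newcommand{\epss}{\epsilon_{\mathrm s}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Backward Stable Contour Integral-Based Algorithm for the Partial
Generalized Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a contour integral-based algorithm that computes the generalized
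singular values of \((A,B)\) in an interval, with their vectors, in a backward
stable manner.
Up to small errors in its orthonormal factors, the output is the exact and
complete partial GSVD of a single pair whose members lie within relative
distance \(O(\ur\log(1/\ur))\) of \(A\) and \(B\), respectively.
Here \(\ur\) is the unit roundoff, and the hidden factor is polynomial in the
dimensions and the number of quadrature nodes.
The algorithm uses normwise backward stable linear solves and no extra
precision, and both matrices may be rank deficient.
The basic theorem assumes an interval spanning at most a factor of two, gaps at
its end points, a rough initial guess, and numerical full rank of the scaled
stacked matrix, with a margin that depends on the gaps.
A randomized variant needs none of these four assumptions.
It slightly enlarges the interval, appends zero rows to \(A\) and \(B\), and has
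a larger polynomial factor.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The generalized singular value decomposition (GSVD)~\cite{VanLoan1976,PS1981}
diagonalizes two matrices \(A\) and \(B\) that have the same number of columns.
Much of its numerical value comes from the fact that it can be computed without
the cross products \(A^*A\) and \(B^*B\).
Dense algorithms~\cite{VanLoan1985,Paige1986,BD1993} use unitary
transformations and deliver the decomposition of a nearby pair.

For large sparse pairs only a part of the GSVD is wanted.
It can be computed by joint bidiagonalization~\cite{Zha1996,FJ2026},
Davidson-type methods~\cite{Hochstenbach2009,ZH2017,HJ2023}, or
LOBPCG~\cite{Shan2026}.
The available accuracy results involve condition numbers: that of \(A\) or \(B\)
for the augmented pencils~\cite{HJ2021}, and that of the stacked matrix for
joint bidiagonalization with inexact inner solves~\cite{Li2024}.
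Zwaan~\cite{Zwaan2019} constructed larger pencils without cross products.
We are not aware of a partial GSVD solver that has been proved to give the
guarantee of the dense algorithms.

Contour integral-based eigensolvers~\cite{SS2003,Polizzi2009} find all
eigenvalues in an interval from a few matrix factorizations.
Liu, Shan, and Shao~\cite{LSS2024} adapted the FEAST algorithm to the GSVD.
They assume that \(B\) has full column rank and is moderately well-conditioned,
and they check the computed components one at a time.
They name spectral slicing and mixed precision as further uses of their method.
Rounding errors in rational subspace iteration for a single matrix were studied
by Horning and Nakatsukasa~\cite{HN2022}.
For a pair, the difficulty is that every shifted solve is exact for a
\emph{different} nearby pair.
When the problem is ill-conditioned, these pairs have visibly different
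singular vectors, and a combination of the solutions need not belong to any
nearby pair.

In this work we prove that contour integration can nevertheless be made
backward stable.
Let \(\kappa\) be the condition number of the stacked matrix, after the pair has
been scaled to the interval, and let \(\gamma\) be the relative gap at the end
points.
Theorem~\ref{thm:main} treats an interval \([\alpha,\beta]\) with
\(\beta\leq2\alpha\), and an initial left subspace within \(30^\circ\) of the
desired one.
It requires \(\kappa\ur\log(1/\ur)\), times a polynomial in the dimensions and
the number of nodes, to be less than \(\gamma^2\).
The computed components are then exactly all the components in the interval of
\emph{one} nearby pair.
The distance to that pair is measured separately in \(A\) and \(B\), and its
bound contains no condition number.
The linear solves may use a lower precision, as long as their backward error is
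small compared with \(\gamma^2/\kappa\).
Theorem~\ref{thm:general} extends the result, with high probability, to
arbitrary nonzero pairs and slightly enlarged positive intervals, provided that
the nearby pair may have additional rows.

Two observations make this possible.
One of the three equations that define the GSVD can be kept as a linear
constraint, so that its residual at the iterate is never fed back.
The other two can be solved only to an accuracy set by the longest right
vector, but this suffices to deflate the components that carry long vectors.
Deflation shortens the remaining vectors, which can then be refined further.

The other ingredients are known.
The residual form of the contour integral goes back to residual inverse
iteration~\cite{Neumaier1985} and NLFEAST~\cite{GMP2018}, whose convergence is
analyzed in~\cite{KLRSS2026}.
Iterating within a constraint is familiar from projected conjugate
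gradients~\cite{GHN2001}, and our use of recursively updated residuals
follows~\cite{Greenbaum1997}.
Chandrasekaran's dense algorithm for symmetric--definite
pencils~\cite{Chandrasekaran2000} also deflates vectors that pass a residual
test and recomputes the others.
Our column selection is a variant of strong rank-revealing QR~\cite{GE1996}.

Section~\ref{sec:preliminary} fixes the notion of backward error and the model
of arithmetic.
The algorithm is derived in Section~\ref{sec:algorithm} and analyzed in
Section~\ref{sec:analysis}.
Section~\ref{sec:general} treats arbitrary pairs and intervals, and
Section~\ref{sec:conclusions} closes the paper.
Two auxiliary procedures are given in the Appendix.

\section{Preliminaries}
\label{sec:preliminary}
Throughout, \(\norm{\cdot}\) is the Frobenius norm and \(\norm{\cdot}_2\) is the
spectral norm.
The letters \(C\) and \(c\) denote positive absolute constants that may change
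from line to line.

\subsection{Partial generalized singular value decomposition}
\label{subsec:GSVD}
Let \(A\in\mathbb C^{m\times n}\) and \(B\in\mathbb C^{p\times n}\), and suppose
that \(M=[A^*,B^*]^*\) has full column rank.
The matrix
\[
H=A(M^*M)^{-1}A^*
\]
is the leading block of the orthogonal projector onto the range of \(M\).
Write its eigenvalues as \(\mu/(1+\mu)\) with \(\mu\in[0,\infty]\).
The numbers \(\mu\in(0,\infty)\) are the squares of the nontrivial generalized
singular values, and the corresponding eigenvectors are left generalized
singular vectors.
For a function \(h\) of \(\mu\), let \(h_H\) be the matrix with the same
eigenvectors and with eigenvalues \(h(\mu)\).

A \emph{partial GSVD}, in the triangular form used by dense algorithms, is
\begin{equation}
\label{eq:partial}
AQ=U\Sigma R,\qquad BQ=VR,\qquad A^*U=B^*V\Sigma.
\end{equation}
Here \(U\), \(V\), \(Q\) have \(k\) orthonormal columns, \(\Sigma\) is positive
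diagonal, and \(R\) is upper triangular.
The right generalized singular vectors are the columns of \(W=QR^{-1}\).
We call~\eqref{eq:partial} \emph{complete} on an interval if \(\Sigma\) lists
exactly the generalized singular values in that interval, with multiplicity.

A computed result \((\hat U,\hat V,\hat Q,\Sigma,R)\) has \emph{backward error
\(\eta\)} on an interval if there is a pair \((\tilde A,\tilde B)\), whose
stacked matrix has full column rank, with a complete partial GSVD
\((U,V,Q,\Sigma,R)\) such that
\[
\norm{\tilde A-A}\leq\eta\norm{A}_2,\qquad
\norm{\tilde B-B}\leq\eta\norm{B}_2,\qquad
\norm{U-\hat U},\ \norm{V-\hat V},\ \norm{Q-\hat Q}\leq\eta.
\]

Until Section~\ref{sec:general} the interval satisfies
\(0<\alpha<\beta\leq2\alpha\) and contains \(k\geq1\) values.
We multiply \(B\) by a power of two so that \([\alpha,\beta]\subset[1/2,2]\).
If necessary we then exchange \(A\) and \(B\), which inverts the values, so that
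\(\norm{A}_2\geq\norm{B}_2\).
Let \(\tau\) be a power of two with
\(\tau\leq\min\{\norm{A}_2,\sigma_{\min}(M)\}\), and put
\[
a=\norm{A}_2,\qquad b=\max\{\norm{B}_2,\tau\},\qquad\kappa=a/\tau.
\]
These numbers are inputs of the algorithm, and \(\tau\leq b\leq a\).
A desired right vector has \(\norm{Ax}\leq2\norm{Bx}\), so that
\(b\leq\sqrt5\,\norm{B}_2\).
Finally, let \(\gamma\in(0,1/8]\) be such that every \(\mu\) is at distance at
least \(\gamma\) from \(\alpha^2\) and \(\beta^2\).

\subsection{The rational filter}
Let \(P\) be the spectral projector of \(H\) for \(\mu\in[\alpha^2,\beta^2]\).
A quadrature rule for the Cauchy integral around this interval gives the filter
\(\phi(\mu)=\sum_{j=1}^N\omega_j/(\xi_j-\mu)\), with \(\phi_H\approx P\).
Put
\[
\Iin=[\alpha^2+\gamma/2,\beta^2-\gamma/2],\qquad
\Iout=[0,\infty)\setminus(\alpha^2-\gamma/2,\beta^2+\gamma/2),
\]
and let \(\gamma_j\) be the distance from \(\xi_j\) to \(\Iin\cup\Iout\).
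We require \(\lvert\xi_j\rvert\leq5\), \(\gamma_j\geq\gamma/4\), and
\begin{equation}
\label{eq:filter}
\begin{gathered}
\lvert1-\phi(\mu)\rvert\leq\rho\ \text{ on }\Iin,\qquad
(1+\mu)\lvert\phi(\mu)\rvert\leq\rho\ \text{ on }\Iout,\\
\sum_j\frac{\lvert\omega_j\rvert}{\gamma_j}\leq C\log\frac1\gamma,\qquad
\sum_j\frac{\lvert\omega_j\rvert}{\gamma_j^2}\leq\frac C\gamma.
\end{gathered}
\end{equation}
For \(\rho\leq\gamma\) this takes \(N=O(\log(1/\gamma)\log(1/\rho))\) nodes.
Indeed, split the circle with diameter \([\alpha^2,\beta^2]\) into
\(O(\log(1/\gamma))\) arcs, graded geometrically toward the real axis, so that
each is short compared with its distance from \(\Iin\cup\Iout\).
On every arc the Gauss rule converges at a uniform geometric rate for the
integrands \((1+\mu)/(\xi-\mu)\).

\subsection{The model of arithmetic}
\label{subsec:model}
We use floating point arithmetic with unit roundoff \(\ur\), without overflow
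or underflow, and make two assumptions.

\emph{(A1)} Matrix products, sums of at most \(N\) terms, Householder
transformations, and dense Cholesky, Hermitian eigenvalue and singular value
decompositions satisfy their usual normwise error bounds~\cite{Higham2002}.
We let \(\epsilon\), a polynomial in the dimensions and \(N\) times \(\ur\),
bound the Frobenius norm of each such error relative to the spectral norms of
the operands.

\emph{(A2)} For every node \(\xi_j\) we have a solver for the matrix
\begin{equation}
\label{eq:augmented}
\bmat{-\tau\xi_jI&0&A\\0&\tau I&-B\\A^*&-B^*&0}.
\end{equation}
Each computed solution is exact for a perturbation of~\eqref{eq:augmented} of
spectral norm at most \(\epss a\).
The perturbation has no structure and may change from call to call.

\section{A Backward Stable FEAST-GSVD Algorithm}
\label{sec:algorithm}

\subsection{A naive approach}
It is natural to iterate until \(\hat U\) and \(\hat V\) are numerically
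orthonormal and every component satisfies
\begin{equation}
\label{eq:naive}
\begin{gathered}
\norm{Aw_i-\sigma_iu_i}=O(\ur)\norm{A}_2\norm{w_i},\qquad
\norm{Bw_i-v_i}=O(\ur)\norm{B}_2\norm{w_i},\\
\norm{A^*u_i-\sigma_iB^*v_i}=O(\ur)(\norm{A}_2+\sigma_i\norm{B}_2).
\end{gathered}
\end{equation}
These are essentially the correctness conditions in~\cite{LSS2024}.
They do \emph{not} imply a small backward error.
Let \(2\ur\leq t\leq1\), \(h=\ur/t\), \(\sigma_1=\sigma_2=\sigma=(1-h^2)^{-1/2}\),
and
\[
A=\bmat{1&0\\0&t},\quad B=\bmat{1&0\\0&t\\0&0},\quad
\hat U=\frac1{\sqrt2}\bmat{1&1\\1&-1},\quad
\hat V=\bmat{1/\sigma&0\\0&1\\h&0}\hat U,\quad W=A^{-1}\hat U.
\]
Both \(\hat U\) and \(\hat V\) are exactly orthonormal.
The first two residuals in~\eqref{eq:naive} are at most
\(h\leq\sqrt2\,\ur\norm{w_i}\), and the third is at most \(th^2\leq\ur\).
If the backward error is \(\eta\), then
\(\tilde B=\sigma^{-1}VU^*\tilde A\), and hence
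\(\norm{B-\sigma^{-1}\hat V\hat U^*A}_2\leq4\eta\).
The \((3,1)\) entry of this matrix has modulus \(h/\sigma\).
Therefore \(\eta\geq\ur/(5t)\), which is proportional to the condition number of
\(M\).
The residuals are small compared with each \(w_i\), but not compared with
\(w_1+w_2\).

\subsection{Structured residuals and Rayleigh--Ritz projection}
\label{subsec:RR}
For a triple of vectors \(z=(u,v,x)\) define
\[
K(\xi)z=(Ax-\xi u,\ Bx-v,\ A^*u-B^*v).
\]
A component of~\eqref{eq:partial} gives the null vector
\((u_i,\sigma_iv_i,\sigma_iw_i)\) of \(K(\sigma_i^2)\).
The equation \(K(\xi_j)z=(f,g,d)\) is the system with
matrix~\eqref{eq:augmented}, unknown \((u,v,\tau x)\), and right-hand side
\((\tau f,-\tau g,d)\).

The algorithm iterates on a block \(Z=(U,V,X)\) of such triples and a real
diagonal matrix \(\Lambda\).
Their residuals are
\begin{equation}
\label{eq:residuals}
F=AX-U\Lambda,\qquad G=BX-V,\qquad D=A^*U-B^*V,
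\end{equation}
and we put \(e=\max\{\norm{F}/a,\norm{G}/b\}\).
Note that \(D\) involves neither \(X\) nor \(\Lambda\).

Given a block \(\tilde Z=(\tilde U,\tilde V,\tilde X)\), the Rayleigh--Ritz step
solves the small eigenvalue problem
\[
T^*\tilde U^*\tilde UT=I,\qquad T^*\tilde V^*\tilde VT=\Lambda
\]
by a Cholesky factorization and a Hermitian eigensolver, and sets
\(Z=\tilde ZT\).
The possibly ill-conditioned matrix \(\tilde X\) has no influence on \(T\).

\subsection{The spectral projector in residual form}
Let \(\solve_j(r)\) approximate \(K(\xi_j)^{-1}r\), as specified in
Section~\ref{subsec:solves}.
The first step applies the filter to an initial guess \(U_0\):
\begin{equation}
\label{eq:start}
\tilde Z=-\sum_{j=1}^N\omega_j\solve_j(U_0,0,0).
\end{equation}
Later steps make the correction
\begin{equation}
\label{eq:correction}
\tilde Z=Z+\sum_{j=1}^N\omega_j\solve_j(F,G,0)\,(\Lambda-\xi_jI)^{-1}.
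\end{equation}
The residual \(D\) is left out on purpose.
Its computed value would be rounding noise of size \(\ur a\), and correcting this
noise could change \(X\) by \(\ur a/\tau^2\) in every step.
Instead, \(D\) stays small because each correction nearly satisfies the third
equation by itself.

\subsection{Locking}
\label{subsec:locking}
Corrections are made until \(e\leq\tol\norm{X}\).
We then select a nonempty set \(J\) of columns such that
\begin{equation}
\label{eq:select}
\sigma_{\min}(X_J)\geq\frac{\norm{X}}{24k},\qquad
\norm{(I-X_JX_J^\dagger)X}\leq\frac{\norm{X}}8;
\end{equation}
see Appendix~\ref{app:select}.
These columns of \(Z\) are moved to the front, and the square roots of their
entries in \(\Lambda\) are stored as locked values.
We compute Householder QR factorizations of \(U_J\), \(V_J\), \(X_J\), with
positive diagonals, and apply the transformations to \(U\), \(V\), \(X\).
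The new block \(\tilde Z\) is obtained by deleting the first \(\lvert J\rvert\)
rows and columns of each of them.

The stored transformations define exactly unitary matrices \(\mathcal U\),
\(\mathcal V\), \(\mathcal Q\).
When \(l\) values are locked, the \emph{deflated pair} \((A',B')\) consists of
\(\mathcal U^*A\mathcal Q\) and \(\mathcal V^*B\mathcal Q\) without their first
\(l\) rows and columns.
It is applied to vectors and never formed.
The iteration continues with \((A',B')\) in place of \((A,B)\), and we write
\(K'\) for the corresponding operator.

\subsection{Shifted solves with the deflated pair}
\label{subsec:solves}
No new factorization is needed after locking.
A \emph{basic solve} puts \(l\) zeros in front of each part of the right-hand
side, transforms to the original coordinates, calls the solver in (A2),
transforms back, and keeps the trailing entries.
Let \(\ell=\lceil\log_2(1/\epsilon)\rceil\).
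To evaluate \(\solve_j(r)\), put \(r_0=r\) and compute
\begin{equation}
\label{eq:inner}
z_i=\text{basic solve for }r_i,\qquad r_{i+1}=r_i-K'(\xi_j)z_i,
\qquad i=0,\dotsc,\ell-1.
\end{equation}
The result is \(z_{\ell-1}+\dotsb+z_0\), added in this order.
Algorithm~\ref{alg:main} collects all the steps.

\begin{algorithm}[tb]
\caption{A backward stable FEAST-GSVD algorithm.}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A pair \((A,B)\) normalized as in Section~\ref{subsec:GSVD};
nodes and weights \((\xi_j,\omega_j)\);
an initial guess \(U_0\in\mathbb C^{m\times k}\); a tolerance \(\tol\).
\ENSURE A partial GSVD \((\hat U,\hat V,\hat Q,\Sigma,R)\).
\STATE Compute \(\tilde Z\) by~\eqref{eq:start}.
\WHILE{\(\tilde Z\) has columns}
  \STATE Obtain \(Z=(U,V,X)\) and \(\Lambda\) from \(\tilde Z\) by the
    Rayleigh--Ritz step.
  \STATE \(F\gets A'X-U\Lambda\), \(G\gets B'X-V\).
  \IF{\(\max\{\norm{F}/a,\norm{G}/b\}>\tol\norm{X}\)}
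    \STATE Compute \(\tilde Z\) by~\eqref{eq:correction}.
  \ELSE
    \STATE Lock columns satisfying~\eqref{eq:select}, and let \(\tilde Z\) be
      the remaining block.
  \ENDIF
\ENDWHILE
\STATE Let \(\hat U\), \(\hat V\), \(\hat Q\) be the first \(k\) columns of
  \(\mathcal U\), \(\mathcal V\), \(\mathcal Q\).
\STATE Let \(\Sigma\) hold the locked values, and let \(R\) be the upper
  triangular part of \(\hat V^*B\hat Q\).
\end{algorithmic}
\end{algorithm}

\section{Rounding Error Analysis}
\label{sec:analysis}
We use the parameters
\begin{equation}
\label{eq:parameters}
\delta=C_1\sqrt k\,\ell\epsilon,\qquad\tol=C_2\delta,\qquad
\eta=C_3k^{3/2}\tol,
\end{equation}
and assume throughout this section that
\begin{equation}
\label{eq:hypothesis}
(\eta+\epss)\kappa\leq c_*\gamma^2,\qquad\rho\leq c_*\gamma/\sqrt k.
\end{equation}
The absolute constants \(C_1,C_2,C_3\geq1\) are large, a further constant \(c_0\)
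introduced below is small, and \(c_*\) is chosen small after all of these.
The generic constants \(C\) and \(c\) do not depend on these five.
By~\eqref{eq:hypothesis}, both \(\log(1/\gamma)\) and \(\log(k\kappa)\) are at
most \(\ell\).

\subsection{Shifted linear systems}
Call a pair \emph{admissible} if its stacked matrix satisfies
\(\norm{M}_2\leq2a\) and \(\sigma_{\min}(M)\geq\tau/2\), and each of its numbers
\(\mu\) is at distance at least \(3\gamma/4\) from \(\alpha^2\) and \(\beta^2\).
For such a pair we measure \(z=(u,v,x)\) and \(r=(f,g,d)\), and blocks of them,
by
\[
\lvert z\rvert^2=\norm{u}^2+\norm{v}^2+\norm{Mx}^2,\qquad
\lvert r\rvert_*^2=\norm{f}^2+\norm{g}^2+\norm{(M^*M)^{-1/2}d}^2.
\]
Then
\begin{equation}
\label{eq:norms}
\norm{x}\leq2\lvert z\rvert/\tau,\qquad
\norm{d}\leq2a\lvert r\rvert_*,\qquad
\lvert r\rvert_*\leq\norm{f}+\norm{g}+2\norm{d}/\tau.
\end{equation}

\begin{lemma}
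\label{lem:system}
Let \((A,B)\) be admissible, and put
\(\Psi r=f-A(M^*M)^{-1}(A^*f+B^*g-d)\).
Then \(\norm{\Psi r}\leq3\lvert r\rvert_*\), and \(r=K(\xi)z\) implies
\begin{equation}
\label{eq:identity}
\Bigl(\frac{\mu-\xi}{1+\mu}\Bigr)_Hu=\Psi r.
\end{equation}
At the nodes,
\(c\lvert K(\xi_j)z\rvert_*\leq\lvert z\rvert
\leq C\lvert K(\xi_j)z\rvert_*/\gamma_j\).
If the diagonal entries of \(\Lambda\) lie in \(\Iin\), then the
residuals~\eqref{eq:residuals} satisfy
\begin{equation}
\label{eq:sine}
\norm{(I-P)U}\leq C\lvert(F,G,D)\rvert_*/\gamma.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on \(\Psi r\) and on \(\lvert K(\xi_j)z\rvert_*\) hold because
\(M(M^*M)^{-1/2}\) has orthonormal columns.
The three equations \(r=K(\xi)z\) give
\[
M^*Mx=A^*f+B^*g-d+(1+\xi)A^*u.
\]
Multiplying by \(A(M^*M)^{-1}\) and using \(Ax=f+\xi u\) yields
\(((1+\xi)H-\xi I)u=\Psi r\), which is~\eqref{eq:identity}.
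For \(\lvert\xi\rvert\leq5\) the same equation and \(v=Bx-g\) give
\(\lvert z\rvert\leq C(\norm{u}+\lvert r\rvert_*)\).
Since \(\lvert\mu-\xi_j\rvert/(1+\mu)\geq\gamma_j/11\), we have
\(\norm{u}\leq33\lvert r\rvert_*/\gamma_j\) at a node.
For~\eqref{eq:sine}, apply~\eqref{eq:identity} to the \(i\)th column with
\(\xi=\lambda_i\), and use \(\lvert\mu-\lambda_i\rvert/(1+\mu)\geq\gamma/11\)
for \(\mu\notin[\alpha^2,\beta^2]\).
\end{proof}

The algorithm will maintain the following invariant.
There are matrices with \(\norm{\tilde A-A}\leq\eta a\) and
\(\norm{\tilde B-B}\leq\eta b\) such that
\begin{equation}
\label{eq:invariant}
\mathcal U^*\tilde A\mathcal Q=\bmat{\Sigma R_1&\Sigma R_2\\0&A'},\qquad
\mathcal V^*\tilde B\mathcal Q=\bmat{R_1&R_2\\0&B'},
\end{equation}
where \(R_1\) is upper triangular and \(\Sigma\) holds the values locked so far.

\begin{lemma}
\label{lem:deflated}
If~\eqref{eq:invariant} holds, then \((\tilde A,\tilde B)\) and \((A',B')\) are
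admissible.
The first pair has exactly \(k\) values in \([\alpha,\beta]\).
Its values are those of the second pair together with the locked ones.
\end{lemma}

\begin{proof}
We have \(\norm{\tilde M-M}_2\leq2\eta a\leq\tau/2\).
The orthogonal projectors onto the ranges of \(M\) and \(\tilde M\) therefore
differ by at most \(2\eta\kappa\), and so do the ordered eigenvalues of their
leading blocks.
By~\eqref{eq:hypothesis}, no \(\mu\) crosses an end point or comes within
\(3\gamma/4\) of it.

The matrix \(R_1\) is nonsingular, so a column operation removes both \(R_2\) and
\(\Sigma R_2\) from~\eqref{eq:invariant}.
This proves the last claim.
For any \(x'\), the vector
\begin{equation}
\label{eq:lift}
x=\mathcal Q\bmat{-R_1^{-1}R_2x'\\x'}
\end{equation}
satisfies \(\norm{\tilde Mx}=\norm{M'x'}\) and \(\norm{x}\geq\norm{x'}\).
Hence \(\sigma_{\min}(M')\geq\tau/2\).
\end{proof}

\begin{lemma}
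\label{lem:solve}
Suppose that~\eqref{eq:invariant} holds.
Let \(z\) be the computed value of \(\solve_j(r)\), and let
\(h=\lvert r\rvert_*/\gamma_j\), with the norms of the deflated pair.
Then \(\lvert z\rvert\leq Ch\) and \(K'(\xi_j)z=r+(e_f,e_g,e_d)\), where
\begin{equation}
\label{eq:solve}
\norm{e_f}\leq C\epsilon\frac a\tau h,\qquad
\norm{e_g}\leq C\epsilon\frac b\tau h,\qquad
\norm{e_d}\leq C\epsilon ah.
\end{equation}
In particular \(\lvert(e_f,e_g,e_d)\rvert_*\leq C\epsilon\kappa h\).
\end{lemma}

\begin{proof}
It suffices to treat one column.
We first examine a basic solve, using the norms of \((\tilde A,\tilde B)\) for
vectors of full length.
The matrix \(M'^*M'\) is a Schur complement of
\(\mathcal Q^*\tilde M^*\tilde M\mathcal Q\), so padding \(r\) with zeros
preserves \(\lvert r\rvert_*\).
By~\eqref{eq:invariant}, keeping the trailing entries of a triple does not
increase \(\lvert\cdot\rvert\).
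The exact solution \(y\) of the padded system for \((\tilde A,\tilde B)\) is
obtained from \(K'(\xi_j)^{-1}r\) by padding \(u\) and \(v\) with zeros and
lifting \(x\) as in~\eqref{eq:lift}.

Let \(\hat y\) be the computed solution of full length.
Its residual for \((\tilde A,\tilde B)\) comes from (A2), from the Householder
transformations, and from \(\tilde M-M\).
By~\eqref{eq:norms} this residual has norm at most
\(C(\eta+\epss)\kappa(\lvert\hat y\rvert+\lvert r\rvert_*)\).
Lemma~\ref{lem:system} and~\eqref{eq:hypothesis} give
\[
\lvert\hat y-y\rvert\leq C(\eta+\epss)\kappa\gamma^{-2}\lvert r\rvert_*.
\]
Keeping the trailing entries, we find for~\eqref{eq:inner} that
\(\lvert r_i-K'(\xi_j)z_i\rvert_*\leq\lvert r_i\rvert_*/4\) and
\(\lvert z_i\rvert\leq Ch_i\), where \(h_i=\lvert r_i\rvert_*/\gamma_j\).

The rounding errors in the three parts of \(r_{i+1}\) are at most \(C\epsilon\)
times
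\[
\norm{f_i}+a\norm{x_i}+\norm{u_i},\qquad
\norm{g_i}+b\norm{x_i}+\norm{v_i},\qquad
\norm{d_i}+a\norm{u_i}+b\norm{v_i}.
\]
By~\eqref{eq:norms} and \(\tau\leq b\leq a\), they satisfy~\eqref{eq:solve} with
\(h_i\) in place of \(h\).
It follows that \(\lvert r_{i+1}\rvert_*\leq\lvert r_i\rvert_*/2\), so that
\(\sum_ih_i\leq2h\) and \(\lvert r_\ell\rvert_*\leq\epsilon\lvert r\rvert_*\).
Summing~\eqref{eq:inner} over \(i\) proves the claim for the exact sum of the
\(z_i\).
Adding them in reverse order perturbs \(u\), \(v\), and \(\tau x\) by at most
\(C\epsilon h\), which preserves~\eqref{eq:solve}.
\end{proof}

\subsection{The steps of the iteration}
In this subsection~\eqref{eq:invariant} is assumed.
All symbols refer to the current deflated pair, and we drop the primes.
We call a state \((Z,\Lambda)\) with \(\rank(P)\) columns \emph{good} if the
diagonal entries of \(\Lambda\) lie in \(\Iin\), \(ae\leq c_0\gamma\), and
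\begin{equation}
\label{eq:orth}
\norm{U^*U-I}+\norm{V^*V-\Lambda}\leq C\epsilon,
\end{equation}
with the constant from Lemma~\ref{lem:RR}.
A good state has \(\norm{BX}\geq1/4\) and \(\norm{MX}\leq C\sqrt k\).
Hence
\begin{equation}
\label{eq:sizeX}
1/(4b)\leq\norm{X}\leq C\sqrt k/\tau.
\end{equation}
The rounding errors in \(F\) and \(G\) are then at most \(C\epsilon a\norm{X}\)
and \(C\epsilon b\norm{X}\).
So Algorithm~\ref{alg:main} corrects only if \(e\geq\tol\norm{X}/2\), and locks
only if \(e\leq2\,\tol\norm{X}\).

For a block \(\tilde Z\), define \(\tilde G\) and \(\tilde D\) as
in~\eqref{eq:residuals}, and put
\[
\tilde\Pi=I-\tilde U\tilde U^\dagger,\qquad
\tilde e=\max\{\norm{\tilde\Pi A\tilde X}/a,\ \norm{\tilde G}/b\}.
\]

\begin{lemma}
\label{lem:RR}
Let \(\tilde Z\) have \(\rank(P)\) columns, with \(\norm{\tilde U}_2\leq2\),
\(\sigma_{\min}(P\tilde U)\geq1/2\), \(\norm{\tilde V}_2\leq5\), and
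\(\norm{\tilde D}\leq2\delta a\).
The Rayleigh--Ritz step produces a state that satisfies~\eqref{eq:orth} and
\[
\norm{X}\leq t\norm{\tilde X},\qquad
\norm{D}\leq t\norm{\tilde D}+C\epsilon a,\qquad
e\leq C(\tilde e+\delta\norm{\tilde X}+\epsilon/b),
\]
where \(t=(1+C\epsilon)/\sigma_{\min}(\tilde U)\).
If \(ae\leq c_0\gamma\), this state is good.
\end{lemma}

\begin{proof}
Both Gram matrices have bounded norm, and \(\tilde U^*\tilde U\) has a bounded
inverse.
Thus (A1) gives~\eqref{eq:orth} and
\(\norm{T}_2\leq(1+C\epsilon)/\sigma_{\min}(\tilde U)\).
Forming \(\tilde ZT\) perturbs \(U\) and \(V\) by at most \(C\epsilon\), and
\(X\) by at most \(C\epsilon\norm{\tilde X}\).
This proves the bounds on \(X\) and \(D\), and also
\[
\norm{G}\leq C(b\tilde e+\epsilon b\norm{\tilde X}+\epsilon),\qquad
\norm{(I-UU^\dagger)F}\leq Ca(\tilde e+\epsilon\norm{\tilde X}).
\]
The remaining part of \(F\) is controlled by the identity
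\[
U^*F=D^*X+V^*G+(V^*V-\Lambda)+(I-U^*U)\Lambda.
\]
Since \(b\leq a\), the bound on \(e\) follows.

Every column of \(U\) has \(\norm{Pu_i}\geq1/5\).
By~\eqref{eq:identity} with \(\xi=\lambda_i\), some \(\mu\in[\alpha^2,\beta^2]\)
satisfies
\(\lvert\mu-\lambda_i\rvert\leq C\lvert(F,G,D)\rvert_*\leq C(ae+\delta\kappa)\).
If \(ae\leq c_0\gamma\), this is at most \(\gamma/4\), and so
\(\lambda_i\in\Iin\).
\end{proof}

\begin{lemma}
\label{lem:start}
Let \(U_0\) have \(k=\rank(P)\) columns, with
\(\norm{U_0^*U_0-I}\leq C\epsilon\) and \(\norm{(I-P)U_0}_2\leq1/2\).
Then~\eqref{eq:start} and the Rayleigh--Ritz step produce a good state with
\(\norm{D}\leq C\sqrt k\,\ell\epsilon a\).
\end{lemma}

\begin{proof}
Let \(\nu=\sqrt k\,(\rho+\epsilon\kappa/\gamma)\).
Here \(\Psi r=(I-H)U_0\), so the exact solutions have
\(U_j=(1/(\mu-\xi_j))_HU_0\) and \(AX_j=U_0+\xi_jU_j\).
Lemmas~\ref{lem:system} and~\ref{lem:solve} and~\eqref{eq:filter} give
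\begin{gather*}
\norm{\tilde U-\phi_HU_0}+\norm{A\tilde X-(\mu\phi)_HU_0}
\leq C\sqrt k\,\epsilon\kappa/\gamma,\\
a\norm{\tilde G}/b\leq C\nu,\qquad
\norm{\tilde D}\leq C\sqrt k\,\ell\epsilon a,\qquad
\tau\norm{\tilde X}\leq C\sqrt k/\gamma.
\end{gather*}
These bounds include the rounding errors in the sum~\eqref{eq:start}.
Consequently \(\norm{\tilde U-PU_0}\leq C\nu\),
\(\norm{(I-P)A\tilde X}\leq C\nu\), and \(\norm{A\tilde X}_2\leq5\).
The first inequality implies \(\norm{\tilde\Pi P}\leq C\nu\), and therefore
\(a\tilde e\leq C\nu\).
From
\[
\tilde V^*\tilde V=\tilde U^*A\tilde X-\tilde D^*\tilde X-\tilde V^*\tilde G
\]
and~\eqref{eq:hypothesis} we get \(\norm{\tilde V}_2\leq5\).
Then \(\norm{M\tilde X}\leq C\sqrt k\), which improves the bound on \(\tilde X\)
to \(C\sqrt k/\tau\).
Lemma~\ref{lem:RR} applies and gives
\(ae\leq C(\nu+\sqrt k\,\delta\kappa)\leq c_0\gamma\).
\end{proof}

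A superscript \(+\) marks the state after the next Rayleigh--Ritz step.

\begin{lemma}
\label{lem:correct}
Suppose that a good state with \(\norm{D}\leq\delta a\) is corrected, and let
\(\zeta=ae/\gamma\).
Then the next state is good, and
\[
e^+\leq e/2,\qquad
\norm{D^+}\leq(1+C\zeta)\norm{D}+C\epsilon a,\qquad
\norm{X^+}\leq(1+C\zeta)(\norm{X}+C\kappa e/\gamma).
\]
\end{lemma}

\begin{proof}
We have \(\norm{X}\leq2e/\tol\), and~\eqref{eq:sizeX} gives
\(c\epsilon\leq\zeta\leq c_0\).
Let \(r=(\hat F,\hat G,0)\) contain the computed residuals, so that
\(\lvert r\rvert_*\leq Cae\).
The computed solutions \(Z_j=(U_j,V_j,X_j)\) satisfy \(K(\xi_j)Z_j=r+E_j\),
where \(E_j\) obeys~\eqref{eq:solve} with \(h_j\leq Cae/\gamma_j\).
By~\eqref{eq:filter},
\begin{equation}
\label{eq:sumh}
\sum_j\lvert\omega_j\rvert h_j/\gamma_j\leq C\zeta.
\end{equation}
Thus the correction changes \(U\), \(V\), and \(\tau X\) by at most \(C\zeta\).
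Rounding errors in~\eqref{eq:correction} add at most \(C\epsilon\) to \(U\) and
\(V\), and at most \(C\epsilon(\norm{X}+\zeta/\tau)\) to \(X\).

Let \(\tilde F=A\tilde X-\tilde U\Lambda\).
Apart from these rounding errors, linearity gives
\[
(\tilde F,\tilde G,\tilde D)=(F,G,D)-r\,\phi(\Lambda)
+\sum_j\omega_jE_j(\Lambda-\xi_jI)^{-1}-\Bigl(\sum_j\omega_jU_j,\,0,\,0\Bigr).
\]
Put \(\nu=\rho+\epsilon\kappa/\gamma+\epsilon/\tol\).
Using \(\norm{I-\phi(\Lambda)}_2\leq\rho\), \eqref{eq:solve},
and~\eqref{eq:sumh}, and including all rounding errors, we obtain
\[
\Bigl\lVert\tilde F+\sum_j\omega_jU_j\Bigr\rVert\leq C\nu ae,\qquad
\norm{\tilde G}\leq C\nu be,\qquad
\norm{\tilde D-D}\leq C\epsilon a.
\]
By~\eqref{eq:identity} and~\eqref{eq:sumh}, the sum \(\sum_j\omega_jU_j\)
differs from \(-((1+\mu)\phi)_H\Psi r\) by at most \(C\epsilon\kappa\zeta\).
Hence
\[
\norm{\tilde F}\leq Cae,\qquad\norm{(I-P)\tilde F}\leq C\nu ae.
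\]

The part \(P\tilde F\) need not have decreased, but it lies almost in the range
of \(\tilde U\).
Indeed, \eqref{eq:sine} gives
\(\norm{(I-P)\tilde U}\leq C(\zeta+\delta\kappa/\gamma)\).
The ranges of \(P\) and \(\tilde U\) have equal dimension, so the same bound
holds for \(\norm{\tilde\Pi P}_2\).
As \(\tilde\Pi A\tilde X=\tilde\Pi\tilde F\), it follows that
\(\tilde e\leq C(\nu+\zeta+\delta\kappa/\gamma)e\).
Lemma~\ref{lem:RR} applies with \(t\leq1+C\zeta\).
It gives the bounds on \(D^+\) and \(X^+\).
Together with \(1/b\leq4\norm{X}\leq8e/\tol\), it also gives
\[
e^+\leq C\bigl(\rho+c_0+\delta\kappa/\gamma+1/C_2\bigr)e\leq e/2.
\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:lock}
Suppose that columns of a good state with \(\norm{D}\leq\delta a\) are locked.
The form~\eqref{eq:invariant} extends to the new columns after perturbations of\(A\) and \(B\) of norms at most \(Ck\,\tol\,a\) and \(Ck\,\tol\,b\).
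These perturbations are confined to the rows and columns being deleted.
If the accumulated perturbations remain within \(\eta a\) and \(\eta b\), and
columns remain, then the next state is good and
\[
e^+\leq Ck\,\tol\norm{X},\qquad
\norm{D^+}\leq\norm{D}+C\epsilon a,\qquad
\norm{X^+}\leq\norm{X}/6.
\]
\end{lemma}

\begin{proof}
Work in the coordinates given by the new Householder transformations, and let
\(\Sigma_1\) contain the newly locked values.
By (A1) and~\eqref{eq:orth}, the triangular factors of \(U_J\) and \(V_J\) are
within \(C\epsilon\) of \(I\) and \(\Sigma_1\), and the blocks to their right
have norm at most \(C\epsilon\).
After perturbing \(U\) and \(V\) by at most \(C\epsilon\), and \(X\) by at most
\(C\epsilon\norm{X}\), we thus have
\[
U=\bmat{I&0\\0&\tilde U},\qquad
V=\bmat{\Sigma_1&0\\0&\tilde V},\qquad
X=\bmat{X_{11}&X_{12}\\0&\tilde X}.
\]
Here \(X_{11}\) is upper triangular and \(\tilde Z\) is the computed remaining
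block.
The perturbed state has \(e\leq3\,\tol\norm{X}\), and \(D\) has changed by at
most \(C\epsilon a\).
By~\eqref{eq:select}, \(\norm{X_{11}^{-1}}_2\leq25k/\norm{X}\) and
\(\norm{\tilde X}\leq\norm{X}/7\).

Partition all matrices conformally.
The first block columns of~\eqref{eq:residuals} give
\begin{gather*}
A_{21}=F_{21}X_{11}^{-1},\qquad B_{21}=G_{21}X_{11}^{-1},\qquad
B_{11}-\Sigma_1X_{11}^{-1}=G_{11}X_{11}^{-1},\\
[A_{11},A_{12}]-\Sigma_1[B_{11},B_{12}]=[D_{11}^*,D_{21}^*].
\end{gather*}
Set \(A_{21}\), \(B_{21}\), and the strictly lower triangular part of \(B_{11}\)
to zero.
Then replace the first block row of \(A\) by \(\Sigma_1\) times that of \(B\).
These changes have the stated size and support, and they produce the
form~\eqref{eq:invariant}.

The new deflated pair is \((A_{22},B_{22})\).
With the remaining part of \(\Lambda\), the residuals of \(\tilde Z\) for this
pair are
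\[
F_{22}-A_{21}X_{12},\qquad G_{22}-B_{21}X_{12},\qquad D_{22}.
\]
The first two are at most \(Ck\,\tol\,a\norm{X}\) and \(Ck\,\tol\,b\norm{X}\).
The third is a submatrix of \(D\), so it is not amplified.
Moreover \(k\,\tol\,a\norm{X}\leq C\eta\kappa\) by~\eqref{eq:sizeX}.
Lemma~\ref{lem:deflated} shows that the new pair is admissible and that
\(\tilde Z\) has the right number of columns.
By~\eqref{eq:sine}, \(\norm{(I-P)\tilde U}\leq C\eta\kappa/\gamma\) for the new
projector \(P\).
Lemma~\ref{lem:RR} now applies with \(t\leq1+C\epsilon\), and
\(ae^+\leq C\eta\kappa\leq c_0\gamma\).
\end{proof}

\subsection{Backward stability}

\begin{theorem}
\label{thm:main}
Let \((A,B)\), \([\alpha,\beta]\), \(k\), \(\kappa\), and \(\gamma\) be as in
Section~\ref{subsec:GSVD}.
Assume (A1), (A2), \eqref{eq:filter}, and~\eqref{eq:hypothesis}, with the
parameters~\eqref{eq:parameters}.
Let \(U_0\in\mathbb C^{m\times k}\) satisfy
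\(\norm{U_0^*U_0-I}\leq C\epsilon\) and \(\norm{(I-P)U_0}_2\leq1/2\).
Then Algorithm~\ref{alg:main} stops after \(O(\ell\log(2k))\) passes through its
loop, and its output has backward error
\[
O\bigl(k^2\epsilon\log(1/\epsilon)\bigr)
\]
on \([\alpha,\beta]\).
The implied constants are absolute.
\end{theorem}

\begin{proof}
We show by induction that every state is good, that \(\norm{D}\leq\delta a\),
and that~\eqref{eq:invariant} holds.
Lemma~\ref{lem:start} covers the first state.
Suppose that the claims hold up to the current state, and consider the run
through the next pass.

There are at most \(k\) locking steps.
In the final coordinates their perturbations have disjoint supports.
By Lemma~\ref{lem:lock} the totals are at most \(Ck^{3/2}\tol\,a\) and
\(Ck^{3/2}\tol\,b\), so~\eqref{eq:invariant} persists for large \(C_3\).
The next state is good by Lemma~\ref{lem:correct} or~\ref{lem:lock}.
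To bound \(D\) we count the passes.

Call the run of corrections before a locking step a \emph{phase}, and let \(x_i\)
be the value of \(\norm{X}\) at the \(i\)th locking step.
Within a phase \(e\) is at least halved in every pass, from an initial value
\(e_0\leq c_0\gamma/a\).
The numbers \(\zeta\) of a phase therefore sum to at most
\(2ae_0/\gamma\leq2c_0\), and the product of its factors \(1+C\zeta\) is at
most~\(2\).
A correction requires \(e\geq\tol/(8b)\geq\epsilon/(8a)\), so any one phase has
at most \(C\ell\) corrections.

After the \(i\)th locking step we have \(e_0\leq Ck\,\tol\,x_i\).
Hence
\[
x_{i+1}\leq2\bigl(x_i/6+Ck\,\tol\,\kappa x_i/\gamma\bigr)\leq x_i/2.
\]
By~\eqref{eq:sizeX} there are at most \(C\ell\) locking steps.
Suppose that the phase between \(x_i\) and \(x_{i+1}\) has \(s_i\geq1\)
corrections.
The last one starts from \(e\leq2^{1-s_i}e_0\) and \(\norm{X}\leq2e/\tol\), so
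that
\[
x_{i+1}\leq2(2e/\tol+C\kappa e/\gamma)\leq6e/\tol\leq C2^{-s_i}kx_i.
\]
Thus \(s_i\leq\log_2(Ck)+\log_2(x_i/x_{i+1})\), and the last terms telescope.
Including the first phase and an unfinished one, there are at most
\(C\ell\log(2k)\) passes.

Over the whole run the numbers \(\zeta\) sum to at most
\[
2c_0+Ck\,\tol\,a\sum_ix_i/\gamma\leq2c_0+C\eta\kappa/\gamma\leq3c_0.
\]
The recurrences for \(D\) now give
\[
\norm{D}\leq C\bigl(\sqrt k\,\ell+\ell\log(2k)\bigr)\epsilon a\leq\delta a
\]
for large \(C_1\).
This completes the induction and bounds the number of passes.

At termination \(k\) values are locked, all in \([\alpha,\beta]\).
Let \(U\), \(V\), \(Q\) be the first \(k\) columns of \(\mathcal U\),
\(\mathcal V\), \(\mathcal Q\).
They are within \(C\epsilon\) of the computed factors, and
by~\eqref{eq:invariant} the pair \((\tilde A,\tilde B)\) has the partial GSVD
\((U,V,Q,\Sigma,R_1)\).
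Only entries below the diagonal of \(\mathcal V^*B\mathcal Q\) were changed, so
\(\norm{R-R_1}\leq C\epsilon b\).
Adding \(U\Sigma(R-R_1)Q^*\) to \(\tilde A\) and \(V(R-R_1)Q^*\) to \(\tilde B\)
makes~\eqref{eq:partial} exact with the computed \(R\).
By the argument of Lemma~\ref{lem:deflated}, the resulting pair has exactly
\(k\) values in the interval.
The partial GSVD is therefore complete.
Since \(b\leq\sqrt5\,\norm{B}_2\), its backward error is \(O(\eta)\).
\end{proof}

The algorithm needs solvers only for the \(N\) matrices~\eqref{eq:augmented}.
It makes \(O(Nk\ell^2\log(2k))\) solves with single vectors.
For each solve it spends \(O(1)\) products with \(A\), \(B\) and their adjoints,
and \(O((m+n+p)k)\) other operations.
In addition there are \(O(\ell)\) column selections on matrices of order at most
\(k\).
The accuracy \(\epss\) of the solver appears in~\eqref{eq:hypothesis} but not in
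the backward error, so the factorizations may use any precision
that~\eqref{eq:hypothesis} allows.

\section{Arbitrary Pairs and Intervals}
\label{sec:general}
Because~\eqref{eq:hypothesis} is linear in \(\kappa\), it can be enforced by a
perturbation of order \(\ur\), up to polynomial and logarithmic factors.
Under a hypothesis on \(\kappa^2\ur\) the same device would cost a perturbation
of order \(\sqrt{\ur}\).
Let \(A_0\) and \(B_0\) be \(A\) and \(B\) with \(n\) zero rows appended.
This changes neither the generalized singular values nor the right vectors.

\begin{theorem}
\label{thm:general}
Let \(A\) and \(B\) be nonzero, with no restriction on rank.
Let \(0<\alpha<\beta\), \(0<\theta\leq1/2\), and
\(s=\lceil\log_2(2\beta/\alpha)\rceil\).
Assume (A1) and (A2), with \(\epss\leq\epsilon\), for pairs of the size of
\((A_0,B_0)\).
There is a polynomial \(\pi\) in \(m,n,p,s,1/\theta\) for which the following
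holds whenever \(\eta_0=\pi\ur\log(1/\ur)\leq1\).

With probability at least \(1-\theta\), a randomized variant of
Algorithm~\ref{alg:main} returns an interval with
\[
[\alpha,\beta]\subset[\alpha',\beta']\subset
[\alpha/(1+\theta),(1+\theta)\beta],
\]
and a partial GSVD of \((A_0,B_0)\) with backward error \(\eta_0\) on
\([\alpha',\beta']\).
It needs solvers for \(sN\) matrices, where \(N=O(\log^2((m+n+p)s/\theta))\).
If it returns \(k\) values, it makes
\(O(N\ell^2(k\log(2+k)+s\log(s/\theta)))\) solves.
\end{theorem}

\begin{proof}
Let \(n_0=m+n+p\), \(\gamma=c\theta^2/(ns)\), and
\(\rho=c'\gamma/\sqrt{n_0}\), with small absolute constants \(c\) and \(c'\).
Let \(\nu=C'\sqrt{n_0}\,n^2\ell\epsilon/\gamma^2\), with a large absolute
constant \(C'\).
We work with
\[
A_\nu=\bmat{A\\\nu\norm{A}_2I},\qquad B_\nu=\bmat{B\\\nu\norm{B}_2I}.
\]
This pair is within relative distance \(\sqrt n\,\nu\) of \((A_0,B_0)\).
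However the two matrices are scaled, we can choose \(\tau\) so that
\(\kappa\leq4/\nu\).
Hence~\eqref{eq:hypothesis} holds even with \(k=n\), and so does the hypothesis
of Appendix~\ref{app:guess}.

Draw \(t\) uniformly from \([0,\log(1+\theta)]\), and put
\(\alpha'=\alpha\exp(-t)\) and \(\beta'=(1+\theta)\beta\exp(-t)\).
Divide \([\alpha',\beta']\) into \(s\) slices whose end points have a common
ratio, which is at most~\(2\).
A given value of \((A_\nu,B_\nu)\) violates the gap condition at a given end
point with probability at most \(C\gamma/\theta\).
By a union bound, all gap conditions hold with probability at least
\(1-\theta/2\).

Process the slices one after another, each with its own normalization, and keep
all locked components.
Appendix~\ref{app:guess}, applied to the current deflated pair, finds the number
of values in the slice and an initial guess, with failure probability at most
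\(\theta/(2s)\).
Empty slices are skipped.

Section~\ref{sec:analysis} uses previously locked components only
through~\eqref{eq:invariant}, with an arbitrary positive diagonal \(\Sigma\).
This form, and the relative sizes of the two perturbations, are preserved when
the matrices are scaled or exchanged.
The proof of Theorem~\ref{thm:main} therefore applies to every slice, with
\(\eta\) in~\eqref{eq:invariant} and~\eqref{eq:hypothesis} replaced by a bound of
order \(n^2\ell\epsilon\) for the total perturbation.
Each row of \(R\) is computed from the matrix that plays the role of \(B\) in its
slice, so that its rounding errors are absorbed as before.
The final nearby pair has as many values in each slice as \((A_\nu,B_\nu)\), and
all of them are locked.
The backward error is \(O(n^2\ell\epsilon+\sqrt n\,\nu)\), which has the stated
form.
The cost follows by summing over the slices.
\end{proof}

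The returned values belong to the nearby pair.
In particular, common null vectors of \(A\) and \(B\) produce values near
\(\norm{A}_2/\norm{B}_2\), and these count toward \(k\) if they fall in the
interval.

Theorem~\ref{thm:general} also applies to a pencil of two nonzero positive
semidefinite matrices, such as a stiffness matrix and a singular mass matrix.
Take for \(A\) and \(B\) their computed Cholesky factors, after diagonal shifts
of relative size \(O(\epsilon)\).
Then \((\tilde A^*\tilde A,\tilde B^*\tilde B)\) is a positive semidefinite pair
of the original size, within relative distance \(O(\eta_0)\) of the given one.
Its eigenvalues in \([\alpha'^2,\beta'^2]\) are exactly the entries of
\(\Sigma^2\), with eigenvectors \(QR^{-1}\).

\section{Conclusions}
\label{sec:conclusions}
We have shown that contour integration can deliver a complete and backward
stable partial GSVD in working precision.
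For a narrow interval with gaps at its end points, it is enough that the scaled
stacked matrix has numerical full rank in the sense of~\eqref{eq:hypothesis}.
Arbitrary pairs and positive intervals are covered once zero rows are appended
and the end points are moved slightly at random.
The number of factorizations depends only logarithmically on the number of
components.

The results are theoretical, and we report no experiments.
The powers of \(k\) and the iteration counts are worst-case bounds that we have
not tried to optimize.
It remains open whether the appended rows in Theorem~\ref{thm:general} can be
avoided, and whether the method extends to Hermitian--definite pencils with one
indefinite matrix.

\appendix
\section{Auxiliary Procedures}

\subsection{Column selection}
\label{app:select}
Let \(X\neq0\) have at most \(k\) columns.
Put \(t=\norm{X}/(24k)\) and \(S=I+X^*X/t^2\).
For \(i\notin J\) define the pivot
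\[
s(i\mid J)=\frac{\det S_{J\cup i,J\cup i}}{\det S_{J,J}}
=\min_y\bigl(1+\norm{y}^2+\norm{x_i-X_Jy}^2/t^2\bigr).
\]
Start from \(J=\emptyset\).
As long as possible, add an index with \(s(i\mid J)>8k\), or remove an index
with \(s(i\mid J\setminus i)<4k\).
The condition number of \(S\) is at most \(577k^2\).
By (A1) and~\eqref{eq:hypothesis}, a Cholesky factorization therefore gives all
pivots to within one percent.

Each move multiplies \(\det S_{J,J}/(6k)^{\lvert J\rvert}\) by at least \(5/4\).
Since \(\trace S\leq577k^2\), this quantity is at most
\((97k/\lvert J\rvert)^{\lvert J\rvert}\leq97^k\).
The search thus ends after \(O(k)\) moves.
At that point \(s(i\mid J)\leq9k\) for \(i\notin J\), and so
\[
\norm{(I-X_JX_J^\dagger)X}^2\leq9k^2t^2=\norm{X}^2/64.
\]
In particular \(J\) is not empty.
Also \((S_{J,J}^{-1})_{ii}=1/s(i\mid J\setminus i)\leq1/(3k)\) for \(i\in J\).
Taking the trace gives \(S_{J,J}\succeq3I\), and hence
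\(\sigma_{\min}(X_J)\geq t\).
This proves~\eqref{eq:select}.

\subsection{The initial guess}
\label{app:guess}
Let the current pair be as in Lemma~\ref{lem:solve}, with \(H\) of order \(m\)
and \(k=\rank(P)\geq0\) unknown.
Assume that \(\sqrt m\,(\rho+\epsilon\kappa/\gamma)\) is below a small absolute
constant.
Apply~\eqref{eq:start} to an \(m\times q\) standard complex Gaussian matrix
\(\Omega\), with \(q\) a multiple of four, and let \(Y\) be the first part of the
result.

With probability at least \(1-C\exp(-cq)\) we have
\(\norm{\Omega}\leq2\sqrt{mq}\), and the \(\min\{k,q/4\}\) largest singular
values of \(P\Omega\) are at least \(\sqrt q/4\).
The latter is the standard bound for the smallest singular value of a Gaussian
matrix with \(q\) columns and at most \(q/4\) rows~\cite{HT2003}.
On this event, as in Lemma~\ref{lem:start},
\[
\norm{Y-P\Omega}\leq C(\rho+\epsilon\kappa/\gamma)\norm{\Omega}\leq\sqrt q/32,
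\]
also when the backward error of an SVD of \(Y\) is included.

Let \(\hat k\) be the number of singular values of \(Y\) above \(\sqrt q/8\).
Then \(\min\{k,q/4\}\leq\hat k\leq k\).
If \(\hat k\geq q/4\), double \(q\) and repeat.
Otherwise \(\hat k=k\), and the leading left singular vectors \(U_0\) satisfy
\(\norm{(I-P)U_0}_2\leq1/4+C\epsilon\).
Starting from \(q=C\log(1/\theta')\), where \(\theta'\leq1/2\), the procedure
succeeds with probability at least \(1-\theta'\), using
\(O(k+\log(1/\theta'))\) columns in total.

\begin{thebibliography}{99}

\bibitem{BD1993}
Z.~Bai and J.~W. Demmel.
Computing the generalized singular value decomposition.
\emph{SIAM J. Sci. Comput.}, 14, 1993.

\bibitem{Chandrasekaran2000}
S.~Chandrasekaran.
An efficient and stable algorithm for the symmetric-definite generalized
eigenvalue problem.
\emph{SIAM J. Matrix Anal. Appl.}, 21, 2000.

\bibitem{FJ2026}
K.~Fang and Z.~Jia.
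The refined joint bidiagonalization method and an implicitly restarted
algorithm for large GSVD computations.
arXiv:2608.04360, 2026.

\bibitem{GMP2018}
B.~Gavin, A.~Miedlar, and E.~Polizzi.
FEAST eigensolver for nonlinear eigenvalue problems.
\emph{J. Comput. Sci.}, 27, 2018.

\bibitem{GHN2001}
N.~I.~M. Gould, M.~E. Hribar, and J.~Nocedal.
On the solution of equality constrained quadratic programming problems arising
in optimization.
\emph{SIAM J. Sci. Comput.}, 23, 2001.

\bibitem{Greenbaum1997}
A.~Greenbaum.
Estimating the attainable accuracy of recursively computed residual methods.
\emph{SIAM J. Matrix Anal. Appl.}, 18, 1997.

\bibitem{GE1996}
M.~Gu and S.~C. Eisenstat.
Efficient algorithms for computing a strong rank-revealing QR factorization.
\emph{SIAM J. Sci. Comput.}, 17, 1996.

\bibitem{HT2003}
U.~Haagerup and S.~Thorbj{\o}rnsen.
Random matrices with complex Gaussian entries.
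\emph{Expo. Math.}, 21, 2003.

\bibitem{Higham2002}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, 2nd edition, 2002.

\bibitem{Hochstenbach2009}
M.~E. Hochstenbach.
A Jacobi--Davidson type method for the generalized singular value problem.
\emph{Linear Algebra Appl.}, 431, 2009.

\bibitem{HN2022}
A.~Horning and Y.~Nakatsukasa.
Twice is enough for dangerous eigenvalues.
\emph{SIAM J. Matrix Anal. Appl.}, 43, 2022.

\bibitem{HJ2021}
J.~Huang and Z.~Jia.
On choices of formulations of computing the generalized singular value
decomposition of a large matrix pair.
\emph{Numer. Algorithms}, 87, 2021.

\bibitem{HJ2023}
J.~Huang and Z.~Jia.
A cross-product free Jacobi--Davidson type method for computing a partial
generalized singular value decomposition of a large matrix pair.
\emph{J. Sci. Comput.}, 94, 2023.

\bibitem{KLRSS2026}
D.~Kressner, Y.~Liu, J.~E. Roman, M.~Shao, and N.~Shao.
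Linear convergence of iterative contour integral-based eigensolvers for
nonlinear eigenvalue problems.
arXiv:2606.13357, 2026.

\bibitem{Li2024}
H.~Li.
The joint bidiagonalization of a matrix pair with inaccurate inner iterations.
\emph{SIAM J. Matrix Anal. Appl.}, 45, 2024.

\bibitem{LSS2024}
Y.~Liu, X.~Shan, and M.~Shao.
A contour integral-based algorithm for computing generalized singular values.
arXiv:2401.00121, 2024.

\bibitem{Neumaier1985}
A.~Neumaier.
Residual inverse iteration for the nonlinear eigenvalue problem.
\emph{SIAM J. Numer. Anal.}, 22, 1985.

\bibitem{Paige1986}
C.~C. Paige.
Computing the generalized singular value decomposition.
\emph{SIAM J. Sci. Stat. Comput.}, 7, 1986.

\bibitem{PS1981}
C.~C. Paige and M.~A. Saunders.
Towards a generalized singular value decomposition.
\emph{SIAM J. Numer. Anal.}, 18, 1981.

\bibitem{Polizzi2009}
E.~Polizzi.
Density-matrix-based algorithm for solving eigenvalue problems.
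\emph{Phys. Rev. B}, 79, 2009.

\bibitem{SS2003}
T.~Sakurai and H.~Sugiura.
A projection method for generalized eigenvalue problems using numerical
integration.
\emph{J. Comput. Appl. Math.}, 159, 2003.

\bibitem{Shan2026}
X.~Shan.
A structure-preserving LOBPCG method for computing several of the largest
generalized singular triplets.
arXiv:2609.32406, 2026.

\bibitem{VanLoan1976}
C.~F. Van~Loan.
Generalizing the singular value decomposition.
\emph{SIAM J. Numer. Anal.}, 13, 1976.

\bibitem{VanLoan1985}
C.~F. Van~Loan.
Computing the CS and the generalized singular value decompositions.
\emph{Numer. Math.}, 46, 1985.

\bibitem{Zha1996}
H.~Zha.
Computing the generalized singular values/vectors of large sparse or structured
matrix pairs.
\emph{Numer. Math.}, 72, 1996.

\bibitem{Zwaan2019}
I.~N. Zwaan.
Cross product-free matrix pencils for computing generalized singular values.
arXiv:1912.08518, 2019.

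\bibitem{ZH2017}
I.~N. Zwaan and M.~E. Hochstenbach.
Generalized Davidson and multidirectional-type methods for the generalized
singular value decomposition.
arXiv:1705.06120, 2017.

\end{thebibliography}
\end{document}
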